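# Comparator-Adaptive Regret without Lipschitz Continuity: Optimal Bounds for Relative-Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Portella, Schmidt and Harvey showed that follow the regularized leader has regret at most $2L\sqrt{K(T+1)}$ when the losses are $L$-Lipschitz relative to a convex function $R$. The step sizes depend on a bound $K$ on the value of $R$ at the comparator. If the true value is $B\gg K$, the guarantee grows linearly in $B$.

We remove the need for a correct bound. For an arbitrary reference function with compact sublevel sets, we give a deterministic anytime algorithm with regret $O\big(L\sqrt{BT\log(eB/K)}\big)$ for all $B\ge K$ simultaneously. The leading term is $L\sqrt{2BT\log(B/K)}$, and its constant is optimal. In this term, $L^2T$ can be replaced by the sum of the squared relative Lipschitz constants. The result needs only a weakened form of relative Lipschitz continuity and extends to composite losses.

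Our algorithm examines each loss at several points, and we prove that one point is not enough. Among deterministic algorithms that see each loss only near the played point, the tradeoff of Zhou et al. is optimal up to a constant factor.

## 1 Introduction

Online convex optimization (OCO) is a repeated game on a convex set $\mathcal X\subseteq\mathbb R^d$. In round $t$ the player commits to $x_t\in\mathcal X$, an adversary answers with a convex function $f_t$, and the player pays $f_t(x_t)$. The player wants to control its *regret* against each comparator $z\in\mathcal X$,
$$
\mathrm{Regret}_T(z):=\sum_{t=1}^T\big(f_t(x_t)-f_t(z)\big).
$$

Most regret bounds require uniformly bounded gradients. Following Lu (2019), Zhou et al. (2020) replaced this requirement by Lipschitz continuity *relative* to a convex reference function $R$. Normalize $R$ so that its minimum over $\mathcal X$ is $R(x_0)=0$. Their main theorem shows that follow the regularized leader (FTRL), with step sizes $\sqrt K/(L\sqrt{t+1})$, satisfies
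$$
\mathrm{Regret}_T(z)\le L\sqrt{T+1}\,\Big(\sqrt K+\frac{R(z)}{\sqrt K}\Big).\tag{1}
$$
This is at most $2L\sqrt{K(T+1)}$ if $R(z)\le K$. However, relative Lipschitz continuity is most useful on unbounded domains or near singularities, where $R$ is unbounded and $K$ has to be guessed. If $R(z)=B\gg K$, then (1) exceeds the tuned bound by a factor of order $\sqrt{B/K}$.

For Lipschitz losses in Euclidean space, *comparator-adaptive* algorithms reduce this factor to $\sqrt{\log(B/K)}$. The standard ones linearize the loss at the played point and exploit the structure of a norm. In the relative setting there is no norm, and $\sqrt R$ need not be convex. We show that linearizing at the played point is itself an obstacle.

**Our results.** Suppose $f_t$ has relative Lipschitz constant $L_t\le L$, and let $V_T:=L^2+\sum_{t\le T}L_t^2$. Given any $K>0$, our algorithm guarantees for all $T$ and $z$
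$$
\mathrm{Regret}_T(z)\le\sqrt{2BV_T\Gamma}+3L\sqrt B\,\Gamma,
$$
where $B=\max\{K,R(z)\}$ and $\Gamma=\log(B/K)+O(\log\log(3B/K))$ (Theorem 3.2). A variant also retains the tuned bound of Zhou et al. with constant $2+\delta$, for any $\delta>0$ (Theorem 3.3). Section 4 covers dual averaging and composite losses.

The leading constant cannot be reduced (Proposition 5.1). Moreover, no deterministic algorithm that sees $f_t$ only near $x_t$ can improve the tradeoff (1) for all $R$ by more than a constant factor (Theorem 5.2). Thus, in the relative setting, full information and single-gradient feedback are separated by a factor polynomial in $B/K$.

### 1.1 Related Work

The closest work is that of Zhou et al. (2020). Antonakopoulos et al. (2020) proved $O(\sqrt T)$ bounds under a Riemannian Lipschitz condition. For minimizing a fixed function, Antonakopoulos and Mertikopoulos (2021) and Kunstner et al. (2026) give step sizes that adapt to relative regularity. Neither addresses comparator-adaptive regret against an adversary.

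For Lipschitz losses, comparator-adaptive algorithms and lower bounds are due to Streeter and McMahan (2012), Orabona (2013), McMahan and Orabona (2014), Orabona and Pál (2016), and Cutkosky and Orabona (2018), among others. In Euclidean space, Zhang et al. (2022) obtained the optimal leading constant $\sqrt2$. Zhang et al. (2024) obtained any constant above $\sqrt2$ with $V_T$ in place of $L^2T$. Our bound has constant $\sqrt2$, with $V_T$, for every reference function.

Multi-scale expert algorithms (Foster et al., 2017; Chen et al., 2021) apply beyond Euclidean space. For Lipschitz losses and typical strongly convex $R$, Foster et al. obtain $O\big(L\sqrt{T(R(z)+1)\log((R(z)+1)T)}\big)$. We need neither assumption, and our logarithm does not contain $T$.

Jacobsen and Cutkosky (2023) treat non-Lipschitz losses whose gradient norms grow at most linearly in $\|x\|$. In that special case they use one gradient per round and pay no logarithm on the term quadratic in $\|z\|$, so our general bound does not subsume theirs.

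Our algorithm borrows several ideas:

- Exponential weights for exp-concave losses are classical (Kivinen and Warmuth, 1999).
- Bartlett et al. (2007) add curvature to each loss, and van Erven and Koolen (2016) use a surrogate loss for each learning rate.
- Lopsided priors that protect a baseline appear in Even-Dar et al. (2008).
- Nested two-expert combinations appear in Kapralov and Panigrahy (2011), and learners with staggered lifetimes in Hazan and Seshadhri (2009).
- The function $-a-\log(1-a)$ is familiar from coin betting.

The main new ingredient is Lemma 3.1. It gives a penalty that makes every relative-Lipschitz loss exp-concave, without losing a constant factor.

## 2 Formal Definitions

Let $R$ be convex and differentiable on an open convex set containing $\mathcal X$. Its **Bregman divergence** is $D_R(y,x):=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$.

**Definition 2.1** (Relative Lipschitz continuity; Lu, 2019; Zhou et al., 2020). A convex $f:\mathcal X\to\mathbb R$ is **$L$-Lipschitz relative to $R$** if each $x\in\mathcal X$ has a subgradient $g$ with
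$$
\langle g,x-y\rangle\le L\sqrt{2D_R(y,x)}\qquad\forall y\in\mathcal X.\tag{2}
$$

Zhou et al. impose (2) on all subgradients, and the losses in our lower bounds meet that requirement. Our main theorem needs only the following consequence of (2), which also appears in their analysis of FTRL.

**Definition 2.2.** A convex $f:\mathcal X\to\mathbb R$ is **$L$-Lipschitz in value relative to $R$** if
$$
f(x)-f(y)\le L\sqrt{2D_R(y,x)}\qquad\forall x,y\in\mathcal X.\tag{3}
$$

Such a function is continuous on $\mathcal X$, because $\nabla R$ is continuous.

**Example** (A loss that satisfies (3) but not (2)). Let $\mathcal X=(0,\infty)^d$ and $R(x)=\sum_i\big((x_i^2-1)/2-\log x_i\big)$. Consider the Poisson loss $f(x)=\langle a,x\rangle-b\log\langle a,x\rangle$, with $0\ne a\in\mathbb R^d_+$ and $b\ge0$. It satisfies (3) with $L=\max\{\|a\|_2,b\}$. For $d=a=b=1$, it violates (2) for every $L$. Both claims are verified in Appendix A.

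### 2.1 Conventions and Assumptions

We assume that the sets $\{x\in\mathcal X:R(x)\le c\}$ are compact, so that the iterates exist. We fix a minimizer $x_0$ of $R$ over $\mathcal X$, normalize $R(x_0)=0$, and write $r(x):=\sqrt{2R(x)}$.

Each $f_t$ is $L_t$-Lipschitz in value relative to $R$. The player knows a bound $L\ge L_t$ in advance and learns $f_t$ and $L_t$ after round $t$. One may always take $L_t=L$.

In the algorithms and proofs we divide the losses by $L$, so that $L=1$. We then write $v_t:=L_t^2\in[0,1]$ and $V_t:=1+\sum_{s\le t}v_s$. Note that $1\le V_{t-1}\le V_t\le2V_{t-1}$. Optimality of $x_0$ gives $D_R(z,x_0)\le R(z)$, and hence
$$
f_t(x_0)-f_t(z)\le r(z).\tag{4}
$$

## 3 Chained Follow the Regularized Leader

For a scale $\sigma>0$, let $\mathcal X_\sigma:=\{x\in\mathcal X:r(x)<\sigma\}$. On this convex set define the penalty
$$
P_\sigma(x):=-r(x)-\sigma\log\Big(1-\frac{r(x)}\sigma\Big)=\sum_{k\ge2}\frac{(2R(x))^{k/2}}{k\,\sigma^{k-1}}.
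$$
The series shows that $P_\sigma$ is convex, vanishes at $x_0$, is nonincreasing in $\sigma$, and satisfies
$$
0\le P_\sigma(x)\le\frac{r(x)^2}{2(\sigma-r(x))}.\tag{5}
$$
The penalty is continuously differentiable along segments in $\mathcal X_\sigma$, with gradient $\nabla R(x)/(\sigma-r(x))$. We use this gradient to define $D_{P_\sigma}$.

**Lemma 3.1** (Exp-concavity lemma). *Let $v\in[0,1]$, let $f$ be $\sqrt v$-Lipschitz in value relative to $R$, and put $\ell:=f+vP_\sigma$ on $\mathcal X_\sigma$. Then:*

*(a) $\ell(x)-\ell(y)\le\sqrt{2v\sigma D_{P_\sigma}(y,x)}$ for all $x,y\in\mathcal X_\sigma$;*

*(b) $\exp(-\ell/\sigma)$ is concave on $\mathcal X_\sigma$.*

The proof is in Appendix B.1. The lemma is exact in a simple case: for $R=x^2/2$, $f=x$ and $v=1$, we get $\exp(-\ell/\sigma)=1-x/\sigma$ on $[0,\sigma)$.

The algorithm is a chain of *nodes*. Each node receives a point from its predecessor, mixes it with its own FTRL iterate, and passes the result on. Fix $K>0$ and let $\varepsilon:=\sqrt{2K}$. There is one node for each pair of integers $n\ge4$ and $j\ge0$. Its scale and prior weight are
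$$
\sigma_{n,j}:=\varepsilon\,e^{\,n-4+j/n},\qquad \pi_{n,j}:=e^{4-n}n^{-5}.
$$
The node is **active** in round $t$ if
$$
t>n\qquad\text{and}\qquad n^{-4}\le V_{t-1}\,e^{-2j/n}\le 12n.\tag{6}
$$
Finitely many nodes are active in each round, and the active rounds of a node form an interval.

Only finitely many scales lie below any given number. We may therefore enumerate the nodes as $i=1,2,\dots$ with $\sigma_1\le\sigma_2\le\cdots$. Let $\tau_i+1$ be the first active round of node $i$, with $\tau_i=\infty$ if there is none. Its surrogate losses are $\ell^i_t:=f_t+v_tP_{\sigma_i}$.

---

**Algorithm 1** (Chained FTRL). In each round $t=1,2,\dots$:

1. Set $w^0_t:=x_0$.
2. For $i=1,2,\dots$, set $w^i_t:=w^{i-1}_t$ if node $i$ is inactive. Otherwise compute
$$
y^i_t\in\arg\min_{x\in\mathcal X_{\sigma_i}}\Big(\sum_{s=\tau_i+1}^{t-1}f_s(x)+V_{t-1}P_{\sigma_i}(x)\Big),
$$
$$
q^i_t:=\pi_i\exp\Big(\frac1{\sigma_i}\sum_{s=\tau_i+1}^{t-1}\big(\ell^i_s(w^{i-1}_s)-\ell^i_s(y^i_s)\big)\Big),\qquad
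w^i_t:=\frac{w^{i-1}_t+q^i_t\,y^i_t}{1+q^i_t}.
$$
3. Let $x_t$ be the output of the last active node, or $w^0_t$ if no node is active. Play $x_t$ and observe $f_t$ and $L_t$.

---

The minimizers exist because the losses are continuous on the compact set $\{r\le\sigma_i\}$ and $P_{\sigma_i}\to\infty$ as $r\to\sigma_i$. By induction, $w^i_t\in\mathcal X_{\sigma_i}$, so all surrogate values are finite.

### 3.1 Comparator-Adaptive Regret with Relative Lipschitz Functions

For $u\ge1$, define $\Gamma(u):=\log u+30\log(8+\log u)$.

**Theorem 3.2.** *Suppose each $f_t$ is $L_t$-Lipschitz in value relative to $R$, with $L_t\le L$, and let $V_T=L^2+\sum_{t\le T}L_t^2$. Run Algorithm 1 with any $K>0$. For all $T\ge1$, $z\in\mathcal X$ and $B\ge\max\{K,R(z)\}$, writing $\Gamma=\Gamma(B/K)$,*
$$
\mathrm{Regret}_T(z)\le\sqrt{2BV_T\Gamma}+3L\sqrt B\,\Gamma .\tag{7}
$$
*In addition, $\mathrm{Regret}_T(x_0)\le\frac12\sqrt{KV_T}$ and $\mathrm{Regret}_T(z)\le5L\sqrt{B(T+1)\Gamma}$.*

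The proof is in Appendix B.3. By Lemma 3.1(b), node $i$ increases the total surrogate loss of its input by at most $\sigma_i\pi_i$. Penalties decrease along the chain, so a guarantee obtained at one node passes through all later nodes at only this cost. For a given comparator, we cover the rounds after a short initial phase by the lifetimes of suitable nodes. The last of these nodes determines the leading term.

### 3.2 Retaining the Bound of Tuned FTRL

If $K$ is a good guess, we can feed the iterates of tuned FTRL into the chain in place of $x_0$.

**Theorem 3.3.** *For each $\delta\in(0,1]$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Under the assumptions of Theorem 3.2, a variant of Algorithm 1 satisfies both bounds below for all $T\ge1$.*

*(a) If $R(z)\le K$, then $\mathrm{Regret}_T(z)\le(2+\delta)L\sqrt{K(T+1)}$.*

*(b) For every $z\in\mathcal X$ and $B\ge\max\{C_\delta K,R(z)\}$, writing $\Gamma=\Gamma\big(B/(\delta^2K)\big)$,*
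$$
\mathrm{Regret}_T(z)\le\sqrt{2BV_T\Gamma}+3L\sqrt B\,\Gamma+3L\sqrt{K(T+1)}.
$$

The variant is described and analyzed in Appendix B.4.

## 4 Dual Averaging and Composite Loss Functions

The nodes of Algorithm 1 minimize sums of past losses. Under Definition 2.1, each node can instead linearize the losses at its own iterates.

We can also accommodate a known, lower semicontinuous convex function $\Psi:\mathcal X\to[0,\infty)$ with $\Psi(x_0)=0$. No Lipschitz condition is imposed on $\Psi$. Let $\mathrm{Regret}^\Psi_T$ denote regret for the losses $f_t+\Psi$.

Let $g^i_s$ be a subgradient of $f_s$ at $y^i_s$ that satisfies (2) with constant $L_s$. Replace the update of $y^i_t$ by
$$
y^i_t\in\arg\min_{x\in\mathcal X_{\sigma_i}}\Big(\sum_{s=\tau_i+1}^{t-1}\langle g^i_s,x\rangle+(t-\tau_i)\Psi(x)+V_{t-1}P_{\sigma_i}(x)\Big),\tag{8}
$$
and multiply $q^i_t$ by
$$
\exp\Big(\frac1{\sigma_i}\sum_{s=\tau_i+1}^{t}\big(\Psi(w^{i-1}_s)-\Psi(y^i_s)\big)\Big).
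$$
The last sum includes round $t$, which is possible because $\Psi$ is known.

**Corollary 4.1.** *Suppose each $f_t$ is $L_t$-Lipschitz relative to $R$, with $L_t\le L$. The modified algorithm satisfies all bounds of Theorem 3.2 with $\mathrm{Regret}^\Psi_T$ in place of $\mathrm{Regret}_T$.*

The proof is in Appendix C. Each active node now uses one subgradient and two values of $f_t$ per round.

By (6), at most $1+\frac n2\log(12n^5)$ nodes with first index $n$ are active at once. Thus $O(t^2\log t)$ nodes are active in round $t$. The proof for a given $B$ needs only the nodes with $n=4+\lfloor\frac12\log(B/K)\rfloor$. Keeping only $n\le N$ therefore preserves the guarantee for all $B\le Ke^{2(N-4)}$. It leaves $O(N^2\log N)$ active nodes per round, regardless of $t$.

## 5 Lower Bounds

### 5.1 Optimality of the Leading Constant

The leading term of (7) is already necessary on the real line. This is essentially known (Streeter and McMahan, 2012; Orabona, 2013; Zhang et al., 2022). We prove the version we need in Appendix D.1.

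**Proposition 5.1.** *Let $\mathcal X=\mathbb R$, $R(x)=x^2/2$ and $c,K>0$. Suppose a deterministic algorithm guarantees $\mathrm{Regret}_T(0)\le c\sqrt{KT}$ for all $T$ and all losses $f_t(x)=\pm x$. Let $\lambda\ge4$ and $B=Ke^\lambda$. For all sufficiently large $T$, some such sequence of losses gives*
$$
\mathrm{Regret}_T\big(\sqrt{2B}\big)\ge\sqrt{2BT}\,\Big(\sqrt{\lambda-2\log\lambda}-\frac{4c}{\sqrt\lambda}\Big).
$$

The ratio of (7) to this lower bound tends to $1$ when first $T\to\infty$ and then $B/K\to\infty$.

### 5.2 One Subgradient per Round Is Not Enough

Call a deterministic algorithm **local** if $x_{t+1}$ depends on each earlier loss $f_s$ only through its restriction to an arbitrarily small neighbourhood of $x_s$. Dual averaging and online mirror descent are local. So is any deterministic method that uses only values and subgradients at the played points.

**Theorem 5.2.** *Let $T\ge1$, $L>0$ and $0<K\le B\le KT$. There are a compact convex set $\mathcal X$ and a reference function with $0=R(x_0)\le R\le B$ on $\mathcal X$ such that the following holds. For every local algorithm, even one that knows all these parameters, there are losses $f_1,\dots,f_T$, each $L$-Lipschitz relative to $R$, for which*
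$$
\mathrm{Regret}_T(x_0)\ge\frac{L\sqrt{KT}}{56}\qquad\text{or}\qquad\max_{z\in\mathcal X}\mathrm{Regret}_T(z)\ge\frac{LB}{56}\sqrt{\frac TK}.
$$

Up to constants, the two alternatives are the two terms of (1), and Zhou et al. showed that dual averaging attains this tradeoff. In contrast, Algorithm 1 has regret $O(L\sqrt{KT})$ against $x_0$ and $O\big(L\sqrt{BT\log(eB/K)}\big)$ against all of $\mathcal X$.

The proof is in Appendix D.2. Near $x_0$, the adversary shows steep linear functions. It modifies them away from the played point to make them relatively Lipschitz everywhere, while preserving their values at the eventual comparator. A local algorithm cannot see the modification.

## 6 Conclusions and Discussion

Under relative Lipschitz continuity, not knowing the size of the comparator costs at most the same logarithmic factor, with the same leading constant, as in Euclidean space. Unlike in Euclidean space, a deterministic algorithm must in general look beyond the played point to achieve this.

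Our optimality statements concern the worst case over reference functions. Particular choices, such as negative entropy with bounded linear losses, allow a smaller price (Orabona and Pál, 2016). It would be interesting to determine the price for each $R$. We also leave open the smallest sufficient number of queries per round, and whether Theorem 5.2 extends to randomized algorithms facing an oblivious adversary.

## A Proofs for Section 2

**Lemma A.1.** *Let $f$ be convex and differentiable, and let $R$ be twice continuously differentiable. If $\langle\nabla f(x),u\rangle^2\le L^2\,u^\top\nabla^2R(x)u$ for all $x\in\mathcal X$ and $u\in\mathbb R^d$, then (3) holds.*

*Proof.* Let $h(s):=f(x+s(y-x))$ and $k:=\max\{-h',0\}$. Both $k^2$ and $1-s$ are nonincreasing on $[0,1]$. Taylor's formula, Chebyshev's integral inequality and Jensen's inequality give
$$
L^2D_R(y,x)\ge\int_0^1(1-s)k(s)^2\,ds\ge\frac12\int_0^1k^2\ge\frac12\Big(\int_0^1k\Big)^2.
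$$
Since $f(x)-f(y)\le\int_0^1k$, the claim follows. ∎

In the Poisson example, $\nabla^2R(x)=I+\mathrm{diag}(x_i^{-2})$ and
$$
|\langle\nabla f(x),u\rangle|=\Big|1-\frac b{\langle a,x\rangle}\Big|\,|\langle a,u\rangle|\le\max\Big\{\|a\|_2\|u\|_2,\ b\max_i\frac{|u_i|}{x_i}\Big\}.
$$
So Lemma A.1 applies with $L=\max\{\|a\|_2,b\}$. For $d=a=b=1$, take $y=1$ and $x\to0$. Both $f'(x)(x-1)$ and $D_R(1,x)$ are asymptotic to $1/x$, so (2) fails.

## B Proofs for Section 3

We use one standard fact. Let $G$ be convex on a convex set, let $Q$ be $R$ or $P_\sigma$, and let $x$ minimize $H=G+\mu Q$ on that set, where $\mu>0$. Then, for every $y$ in the set,
$$
H(y)\ge H(x)+\mu D_Q(y,x).\tag{9}
$$
Indeed, for $s\in(0,1]$ we have $0\le s(G(y)-G(x))+\mu\big(Q(x+s(y-x))-Q(x)\big)$. Dividing by $s$ and letting $s\to0$ gives (9).

### B.1 Exp-Concavity Lemma

*Proof of Lemma 3.1.* Write $P=P_\sigma=p\circ r$, where $p(s)=-s-\sigma\log(1-s/\sigma)$. The function $p$ is convex and increasing on $[0,\sigma)$, with $p'(s)=s/(\sigma-s)$.

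(a) Let $a=r(x)$ and $b=r(y)$. Since $\langle\nabla R(x),y-x\rangle=\frac12(b^2-a^2)-D_R(y,x)$, we have
$$
D_P(y,x)=\frac{D_R(y,x)}{\sigma-a}+E,
$$
where
$$
E:=p(b)-p(a)+\frac{a^2-b^2}{2(\sigma-a)}=\int_b^a\frac{a-s}{\sigma-a}\,p'(s)\,ds\ge0.
$$
Suppose $b\le a$. Convexity gives $p(a)-p(s)\le a(a-s)/(\sigma-a)$, and so
$$
aE\ge\int_b^a\big(p(a)-p(s)\big)p'(s)\,ds=\tfrac12\big(p(a)-p(b)\big)^2.
$$
Thus $P(x)-P(y)\le\sqrt{2aE}$. This also holds when $b>a$, because the left side is then negative. Using (3), $v\le\sqrt v$ and Cauchy–Schwarz,
$$
\ell(x)-\ell(y)\le\sqrt{2v}\,\Big(\sqrt{\sigma-a}\,\sqrt{\frac{D_R(y,x)}{\sigma-a}}+\sqrt a\,\sqrt E\Big)\le\sqrt{2v\sigma D_P(y,x)}.
$$
This argument used (3) only for the pair $(x,y)$, a fact we need in Appendix C.

(b) Fix a segment $x(s)$, $s\in[0,1]$, in $\mathcal X_\sigma$. The functions $h(s)=\ell(x(s))$ and $m(s)=P(x(s))$ are continuous and convex. Their right derivatives $h'$ and $m'$ are monotone, hence differentiable at almost every $s$. At such a point,
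$$
h(s)-h(s+\delta)=-h'(s)\delta+o(\delta),\qquad D_P\big(x(s+\delta),x(s)\big)=\tfrac12m''(s)\delta^2+o(\delta^2).
$$
Applying (a) with $\delta\to0$ from both sides gives $h'(s)^2\le v\sigma m''(s)$. Since $h-vm$ is convex, $vm''(s)\le h''(s)$. Therefore $(h')^2\le\sigma h''$ almost everywhere.

The nonnegative measure $dh'$ dominates its absolutely continuous part $h''\,ds$. Hence, as measures on $(0,1)$,
$$
d\big(h'e^{-h/\sigma}\big)=e^{-h/\sigma}\Big(dh'-\frac{(h')^2}\sigma\,ds\Big)\ge0.
$$
So the locally Lipschitz function $e^{-h/\sigma}$ has a nonincreasing right derivative. It is concave on $(0,1)$, and by continuity on $[0,1]$. ∎

### B.2 A Single Node and the Chain

**Lemma B.1.** *Let node $i$ be active in round $T$, and let $z\in\mathcal X_{\sigma_i}$. With all sums over $t=\tau_i+1,\dots,T$,*
$$
\sum\ell^i_t(w^i_t)\le\sigma_i\pi_i+\sum\ell^i_t(w^{i-1}_t),\tag{10}
$$
$$
\sum\ell^i_t(w^i_t)\le\sigma_i\pi_i+\sum f_t(z)+V_TP_{\sigma_i}(z)+\sigma_i\log\frac{V_T}{\pi_iV_{\tau_i}}.\tag{11}
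$$

*Proof.* We drop the index $i$ except on $w$. Let $H_t:=\sum_{s=\tau+1}^{t-1}f_s+V_{t-1}P_\sigma$. Then $y_t$ minimizes $H_t$, and $H_{t+1}=H_t+\ell_t$. By (9) and Lemma 3.1(a),
$$
\min H_{t+1}\ge H_t(y_t)+\ell_t(y_t)+\min_{\Delta\ge0}\big(V_{t-1}\Delta-\sqrt{2v_t\sigma\Delta}\big)=\min H_t+\ell_t(y_t)-\frac{\sigma v_t}{2V_{t-1}}.
$$
Since $u/2\le\log(1+u)$ on $[0,1]$, we have $v_t/(2V_{t-1})\le\log(V_t/V_{t-1})$. Summing, and using $\min H_{\tau+1}=0$ and $\min H_{T+1}\le H_{T+1}(z)$, gives
$$
\sum\ell_t(y_t)\le\sum f_t(z)+V_TP_\sigma(z)+\sigma\log(V_T/V_\tau).\tag{12}
$$

Next define
$$
Z_t:=\exp\Big(-\frac1\sigma\sum_{s=\tau+1}^t\ell_s(w^{i-1}_s)\Big)+\pi\exp\Big(-\frac1\sigma\sum_{s=\tau+1}^t\ell_s(y_s)\Big).
$$
By Lemma 3.1(b),
$$
\frac{Z_t}{Z_{t-1}}=\frac{e^{-\ell_t(w^{i-1}_t)/\sigma}+q_t\,e^{-\ell_t(y_t)/\sigma}}{1+q_t}\le e^{-\ell_t(w^i_t)/\sigma}.
$$
As $\log Z_\tau=\log(1+\pi)\le\pi$, we obtain $\sum\ell_t(w^i_t)\le\sigma\pi-\sigma\log Z_T$. Keeping only the first summand of $Z_T$ gives (10). Keeping only the second and applying (12) gives (11). ∎

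Fix $z\in\mathcal X$. Put $c^0_t:=f_t(x_0)$. For $i\ge1$, put $c^i_t:=\ell^i_t(w^i_t)$ if node $i$ is active in round $t$, and $c^i_t:=c^{i-1}_t$ otherwise. Define
$$
A_i(T):=\sum_{t=1}^T\big(c^i_t-f_t(z)\big)-\sum_{k\le i:\ \tau_k<T}\sigma_k\pi_k.
$$

**Lemma B.2.** *The following hold for all $T\ge1$.*

*(a) $A_i(T)\le A_{i-1}(T)$ for all $i\ge1$.*

*(b) If node $i$ is active in round $T$ and $z\in\mathcal X_{\sigma_i}$, then*
$$
A_i(T)\le A_{i-1}(\tau_i)+V_TP_{\sigma_i}(z)+\sigma_i\log\frac{V_T}{\pi_iV_{\tau_i}}.
$$

*(c) $\mathrm{Regret}_T(z)\le A_i(T)+\frac\varepsilon3\sqrt{V_T}$ for all $i\ge0$.*

*Proof.* (a) If $\tau_i\ge T$, the two sides are equal. Otherwise, consider a round $t$ in which node $i$ is active. Its input is either $x_0$, where all penalties vanish, or the output of an active node $k<i$, for which $P_{\sigma_i}\le P_{\sigma_k}$. In both cases,
$$
\ell^i_t(w^{i-1}_t)\le c^{i-1}_t.\tag{13}
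$$
Now apply (10) up to the last active round of node $i$ that does not exceed $T$.

(b) For $t\le\tau_i$ we have $c^i_t=c^{i-1}_t$, and (11) bounds the sum over the remaining rounds. The terms $\sigma_k\pi_k$ subtracted in $A_i(T)$ include $\sigma_i\pi_i$ and all those subtracted in $A_{i-1}(\tau_i)$.

(c) Take $I\ge i$ larger than the index of every node active up to round $T$. Penalties are nonnegative, so $f_t(x_t)\le c^I_t$ for $t\le T$. Together with (a), this gives
$$
\mathrm{Regret}_T(z)\le A_i(T)+\sum_{k:\ \tau_k<T}\sigma_k\pi_k.
$$
A node $(n,j)$ in this sum contributes $\varepsilon e^{j/n}n^{-5}$, and $e^{j/n}\le n^2\sqrt{V_T}$ by (6). Summing the geometric series in $j$ and using $(1-e^{-1/n})^{-1}\le n+1$, the total is at most
$$
\varepsilon\sqrt{V_T}\sum_{n\ge4}\frac{n+1}{n^3}\le\varepsilon\sqrt{V_T}\sum_{n\ge4}\frac1{n(n-1)}=\frac\varepsilon3\sqrt{V_T}.\qquad∎
$$

### B.3 Comparator-Adaptive Regret

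*Proof of Theorem 3.2.* For $z=x_0$ we have $A_0(T)=0$. Lemma B.2(c) then gives $\mathrm{Regret}_T(x_0)\le\frac13\sqrt{2KV_T}\le\frac12\sqrt{KV_T}$.

Now fix $z$ and $B$, and put
$$
\rho:=\sqrt{2B},\qquad\lambda:=\log(B/K),\qquad n:=4+\lfloor\lambda/2\rfloor,\qquad\Lambda:=n+13\log n.
$$
Then $r(z)\le\rho$, $\ \rho/e<\varepsilon e^{n-4}\le\rho$, and $22\le\Lambda\le6n$.

**Step 1: choosing a node for each round.** For $t>n$, let $\beta_t:=1+\sqrt{V_t/(2\Lambda)}$. Let $j=j(t)$ be the least integer with $\sigma_{n,j}\ge\rho\beta_t$, and let $i(t)$ be the position of $(n,j)$ in the chain. Since $\sigma_{n,0}\le\rho$, minimality gives
$$
\rho\beta_t\le\sigma_{n,j}\le e^{1/n}\rho\beta_t,\qquad\text{and hence}\qquad\beta_t\le e^{j/n}\le e^{5/4}\beta_t.
$$
Let $\theta_t:=n^{-4}e^{2j/n}$. Using $V_t/(2\Lambda)\le\beta_t^2\le2+V_t/\Lambda$, we get
$$
\theta_t\le\frac1{10}+\frac{13V_t}{n^4\Lambda},\qquad V_t\le12n\,e^{2j/n}.\tag{14}
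$$
Since $V_{t-1}\ge\max\{1,V_t/2\}$, the first inequality implies $\theta_t\le V_{t-1}$. So node $i(t)$ is active in round $t$.

**Step 2: the cost of this node.** Let $\sigma,\pi,\tau$ be the parameters of node $i(t)$, so that $n\le\tau<t$. Activity in round $\tau+1$ gives $V_\tau\ge\theta_t$. By (14), $V_t/V_\tau\le12n^5$, and therefore
$$
\log\frac{V_t}{\pi V_\tau}\le n-1+10\log n\le e^{-1/n}\Lambda.
$$
The last step uses $(n-1)e^{1/n}\le n$ and $10e^{1/4}\le13$. Together with (5), this gives
$$
V_tP_\sigma(z)+\sigma\log\frac{V_t}{\pi V_\tau}\le\frac{\rho V_t}{2(\beta_t-1)}+\rho\beta_t\Lambda=\rho\big(\sqrt{2V_t\Lambda}+\Lambda\big).
$$

Define $a(t):=A_{i(t)}(t)$ for $t>n$, and $a(t):=A_0(t)$ for $t\le n$. We claim that $A_{i(t)-1}(\tau)\le a(\tau)$. If $\tau=n$, this follows from Lemma B.2(a). If $\tau>n$, then $j(\tau)\le j(t)$ because $V_\tau\le V_t$. Equality is impossible, since node $i(\tau)$ is active in round $\tau$ and node $i(t)$ is not. So $i(\tau)<i(t)$, and Lemma B.2(a) applies again. Lemma B.2(b) now yields
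$$
a(t)\le a(\tau)+\rho\big(\sqrt{2V_t\Lambda}+\Lambda\big).\tag{15}
$$

**Step 3: the node starts early.** Suppose $\tau>n$. The node is inactive in round $\tau$, and the only condition in (6) that can fail is the lower bound on $V_{\tau-1}$. Hence $1\le V_{\tau-1}<\theta_t$. By (14), $\frac9{10}\theta_t\le13V_t/(n^4\Lambda)$, so
$$
V_\tau\le2\theta_t\le\gamma V_t,\qquad\text{where }\gamma:=\frac{29}{n^4\Lambda}\le\frac1{144}.
$$
In this case we also have $V_t\ge1/\gamma\ge8\Lambda$, which gives $\Lambda\le\frac14\sqrt{2V_t\Lambda}$.

**Step 4: summing.** By (4),
$$
a(t)\le\rho n\le\rho\Lambda\qquad\text{for }t\le n.\tag{16}
$$
For $T>n$, iterating (15) produces rounds $T=T_0>T_1>\dots>T_m=n$. By Step 3, $V_{T_k}\le\gamma^kV_T$ for $k\le m-1$, and $\Lambda\le\frac14\sqrt{2V_{T_k}\Lambda}$ for $k\le m-2$. We keep the additive term $\rho\Lambda$ of (15) for $k=0$ and $k=m-1$, and absorb it for the other $k$. This gives
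$$
a(T)\le3\rho\Lambda+\rho\sqrt{2V_T\Lambda}\,\Big(1+\frac54\cdot\frac{\sqrt\gamma}{1-\sqrt\gamma}\Big)\le3\rho\Lambda+\rho\sqrt{V_T}\,\Big(\sqrt{2\Lambda}+\frac{11}{n^2}\Big).
$$
By (16), the same bound holds for $T\le n$.

Since $\varepsilon/3\le\rho e^{4-n}/3\le6\rho/n^2$, Lemma B.2(c) yields
$$
\mathrm{Regret}_T(z)\le\rho\sqrt{V_T}\,\Big(\sqrt{2\Lambda}+\frac{17}{n^2}\Big)+3\rho\Lambda.
$$
Using $\Lambda\le6n$ and $4\le n\le(\lambda+8)/2$, we have
$$
\Big(\sqrt{2\Lambda}+\frac{17}{n^2}\Big)^2\le2\Lambda+16\le\lambda+26\log(\lambda+8)+6\le\Gamma.
$$
In particular $\Lambda\le\Gamma/2$, so $3\rho\Lambda\le3\sqrt B\,\Gamma$. This proves (7).

Finally, if $\Gamma\le T+1$, then (7) is at most $5\sqrt{B(T+1)\Gamma}$. If $\Gamma>T+1$, the same bound follows from $\mathrm{Regret}_T(z)\le\mathrm{Regret}_T(x_0)+\rho T$, which holds by (4). ∎

### B.4 Retaining the Tuned Bound

*Proof of Theorem 3.3.* Let $u_t$ minimize $G_t:=\sum_{s<t}f_s+\sqrt{t/K}\,R$ over $\{x\in\mathcal X:R(x)\le K\}$. This is the tuned FTRL of Zhou et al. on that set, and we recall its analysis. By (3), (9) and $R\ge0$,
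$$
\min G_{t+1}\ge\min G_t+f_t(u_t)-\tfrac12\sqrt{K/t}.
$$
Summing gives
$$
\sum_{t\le T}\big(f_t(u_t)-f_t(z)\big)\le2\sqrt{K(T+1)}\qquad\text{whenever }R(z)\le K.\tag{17}
$$

Let $n_\delta$ be the least $n\ge4$ with $\delta^2e^{n-4}\ge8\sqrt{12n}$. The inequality then holds for all $n\ge n_\delta$. Run Algorithm 1 with parameter $\delta^2K$, delete the nodes with $n<n_\delta$, and set $w^0_t:=u_t$. By (6), each node active in round $t$ has scale at least
$$
\varsigma_t:=\frac8\delta\sqrt{2KV_{t-1}}\ge8\,r(u_t).
$$
So the algorithm is well defined.

Redefine $c^0_t:=f_t(u_t)+v_tP_{\varsigma_t}(u_t)$. Then (13) still holds, and hence so does Lemma B.2. By (5) and $\sum_{t\le T}v_t/\sqrt{V_{t-1}}\le2\sqrt{2V_T}$,
$$
\sum_{t\le T}v_tP_{\varsigma_t}(u_t)\le\sum_{t\le T}\frac{2Kv_t}{\varsigma_t}\le\frac\delta2\sqrt{KV_T}.\tag{18}
$$
Part (a) follows from (17), (18) and Lemma B.2(c) with $i=0$, because now $\varepsilon/3\le\frac\delta2\sqrt K$.

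For (b), let $C_\delta:=\delta^2e^{2(n_\delta-4)}$. If $B\ge C_\delta K$, the index $n$ used in Appendix B.3 is at least $n_\delta$, so the nodes needed there are present. That argument uses the definition of $c^0_t$ only in (16). For $t\le\min\{n,T\}$, combining (4), (18) and (17) with comparator $x_0$ gives
$$
a(t)\le\rho\Lambda+3\sqrt{K(T+1)}.
$$
The extra term enters the final bound once. ∎

## C Proofs for Section 4

*Proof of Corollary 4.1.* We first show that Lemma B.1 holds with $\ell_t+\Psi$ in place of $\ell_t$ and $f_t+\Psi$ in place of $f_t$. Fix a node and drop its index.

Let $\tilde f_t(x):=f_t(y_t)+\langle g_t,x-y_t\rangle$ and $\tilde\ell_t:=\tilde f_t+v_tP_\sigma$. Then $\tilde f_t\le f_t$, with equality at $y_t$. By (2), $\tilde f_t$ satisfies (3) for all pairs $(y_t,y)$. So $\tilde\ell_t$ satisfies Lemma 3.1(a) for those pairs.

By (8), $y_t$ minimizes
$$
G_t:=\sum_{s=\tau+1}^{t-1}\tilde f_s+(t-\tau)\Psi+V_{t-1}P_\sigma.
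$$
Put $M_t:=\min(G_t+\tilde\ell_t)$ and $M_\tau:=0$. Then $G_t\ge M_{t-1}+\Psi$ pointwise. As in Lemma B.1,
$$
M_t\ge G_t(y_t)+\tilde\ell_t(y_t)-\frac{\sigma v_t}{2V_{t-1}}\ge M_{t-1}+(\ell_t+\Psi)(y_t)-\sigma\log\frac{V_t}{V_{t-1}}.
$$
Summing and using $M_T\le\sum_{t=\tau+1}^T(f_t+\Psi)(z)+V_TP_\sigma(z)$ gives the composite form of (12).

Define $Z_t$ as before, with the losses $\ell_s+\Psi$. Let $\hat Z_t$ be the same expression with $\ell_t$ omitted and the $\Psi$ terms of round $t$ retained. The two summands of $\hat Z_t$ are in the ratio $1:q_t$. Lemma 3.1(b) and the convexity of $e^{\Psi/\sigma}$ give, respectively,
$$
\frac{Z_t}{\hat Z_t}\le e^{-\ell_t(w^i_t)/\sigma},\qquad\frac{Z_{t-1}}{\hat Z_t}=\frac{e^{\Psi(w^{i-1}_t)/\sigma}+q_t\,e^{\Psi(y_t)/\sigma}}{1+q_t}\ge e^{\Psi(w^i_t)/\sigma}.
$$
Hence $Z_t/Z_{t-1}\le e^{-(\ell_t+\Psi)(w^i_t)/\sigma}$, and the composite form of Lemma B.1 follows.

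The rest of the proof of Theorem 3.2 uses the losses only through Lemma B.1 and (4). Inequality (4) holds for $f_t+\Psi$ because $\Psi(x_0)=0\le\Psi(z)$. ∎

## D Proofs for Section 5

### D.1 The Leading Constant

*Proof of Proposition 5.1.* Let $f_t(x)=-\xi_tx$, where the $\xi_t$ are independent uniform signs. Put $S=\sum_{t\le T}\xi_t$ and $W=c\sqrt{KT}-\mathrm{Regret}_T(0)$. Then $W\ge0$ and $\mathbb EW=c\sqrt{KT}$.

Let $a=\sqrt{\lambda-2\log\lambda}\ge1$ and $p=\Pr(S\ge a\sqrt T)$. The standard Gaussian tail at $a$ is at least
$$
\frac{e^{-a^2/2}}{2a\sqrt{2\pi}}\ge\frac{\sqrt\lambda\,e^{-\lambda/2}}{2\sqrt{2\pi}}.
$$
By the central limit theorem, $p\ge\sqrt\lambda\,e^{-\lambda/2}/(4\sqrt2)$ for all large $T$. Some outcome with $S\ge a\sqrt T$ therefore has
$$
W\le\frac{c\sqrt{KT}}p\le\frac{4c\sqrt{2BT}}{\sqrt\lambda}.
$$
For this outcome, $\mathrm{Regret}_T(\sqrt{2B})=\mathrm{Regret}_T(0)+\sqrt{2B}\,S\ge\sqrt{2B}\,S-W$, which is the claim. ∎

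### D.2 Local Algorithms

*Proof of Theorem 5.2.* We construct an unnormalized instance and rescale it at the end.

**The reference function.** Let $s:=K/B\in[1/T,1]$ and $\alpha:=s2^{-T}$. Index the coordinates by sign vectors $w\in\{\pm1\}^T$, and put
$$
S(x):=\sum_wx_w,\qquad\mathcal X:=\{x\ge0:S(x)\le1\}.
$$
For $b>-\alpha$, let $\varphi(b):=(b+\alpha)\log(1+b/\alpha)-b$, so that $\varphi''(b)=1/(b+\alpha)$. Define
$$
R(x):=s\sum_w\varphi(x_w)+\tfrac12\|x\|_2^2+\tfrac12S(x)^2.
$$
This function has minimum $0$ at $x_0=0$. We have $\varphi(1)\le\log(1+1/\alpha)\le\log(1+T2^T)\le2T$. Checking the vertices of $\mathcal X$ shows that $R\le2sT+1\le3sT$ on $\mathcal X$.

**The interaction.** Run the algorithm against the following linear functions $h_t$, which also determine signs $\xi_1,\dots,\xi_T$.

- If $S(x_t)>s$, call round $t$ *outer*. Set $h_t:=S/2$ and $\xi_t:=1$.
- If $S(x_t)\le s$, call round $t$ *inner*. Set $h_t(x):=-\xi_t\sum_ww_tx_w$, choosing $\xi_t\in\{\pm1\}$ so that $h_t(x_t)\ge0$.

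After $T$ rounds, let $\xi:=(\xi_1,\dots,\xi_T)$ and $m(x):=\sum_{w\ne\xi}x_w$. Define the actual losses on the whole space by
$$
f_t(x):=\begin{cases}h_t(x)&\text{in outer rounds,}\\ \max\{h_t(x),\ -x_\xi+2m(x)-4s\}&\text{in inner rounds.}\end{cases}
$$
In an inner round,
$$
|h_t(x)+x_\xi|\le m(x)\qquad\forall x\in\mathcal X.\tag{19}
$$
Since $m(x_t)\le s$, the first term of the maximum is strictly larger at $x_t$. So $f_t=h_t$ near $x_t$ in every round. By locality and induction, the algorithm plays the same points against the fixed sequence $f_1,\dots,f_T$.

**Relative Lipschitz continuity.** Fix $x,y\in\mathcal X$, and let $u=y-x$ and $\Delta=\sqrt{2D_R(y,x)}$. Then
$$
\Delta^2=2s\sum_wD_\varphi(y_w,x_w)+\|u\|_2^2+S(u)^2.
$$
Hence $|u_\xi|\le\Delta$, $|S(u)|\le\Delta$ and $|m(u)|\le2\Delta$. This handles the outer rounds. It also gives $|-u_\xi+2m(u)|\le5\Delta$, which handles the second term of the maximum.

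Suppose $h_t$ attains the maximum at $x$ in an inner round. By (19), $m(x)\le4s$, so $\sum_{w\ne\xi}(x_w+\alpha)\le5s$. When $u_w<0$, the formula for $\varphi''$ gives $2D_\varphi(y_w,x_w)\ge u_w^2/(x_w+\alpha)$. By Cauchy–Schwarz,
$$
\sum_{w\ne\xi:\ u_w<0}|u_w|\le\sqrt{5s}\cdot\frac\Delta{\sqrt s}=\sqrt5\,\Delta.
$$
Consequently,
$$
|h_t(u)|\le\|u\|_1=|u_\xi|+m(u)+2\sum_{w\ne\xi:\ u_w<0}|u_w|\le(3+2\sqrt5)\Delta\le8\Delta.
$$
Every subgradient of $f_t$ at $x$ is a convex combination of the gradients of the terms attaining the maximum. So every subgradient satisfies (2) with constant $8$.

**The regret.** Let $k$ be the number of outer rounds, and let $z$ be the vertex of $\mathcal X$ with $z_\xi=1$. In inner rounds, $f_t(x_t)\ge0$, $f_t(0)=0$ and $f_t(z)=-1$. In outer rounds, $f_t(x_t)\ge s/2$, $f_t(0)=0$ and $f_t(z)=1/2$. Thus
$$
\mathrm{Regret}_T(0)\ge\frac{ks}2,\qquad\mathrm{Regret}_T(z)\ge T-\frac{3k}2.
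$$
If $k\ge T/2$, the first quantity is at least $sT/4$. Otherwise, the second is at least $T/4$.

**Rescaling.** Multiply $R$ by $\kappa:=B/(3sT)$ and the losses by $L\sqrt\kappa/8$. The argument above applies to the given algorithm when it is shown the rescaled functions. Now $R\le B$ on $\mathcal X$, and the losses are $L$-Lipschitz relative to $R$. The two lower bounds become
$$
\frac{L\sqrt{KT}}{32\sqrt3}\qquad\text{and}\qquad\frac{LB}{32\sqrt3}\sqrt{\frac TK}.
$$
Since $32\sqrt3<56$, the theorem follows. ∎
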